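\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Ro{R_{\mathrm{out}}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\title{Approximating ReLU Networks on Non-Gaussian Inputs:\\
A Dimension-Free Law for the Fisher Information Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The spectrum of the Fisher information of wide ReLU networks with random weights is studied for correlated, non-Gaussian inputs. For standard Gaussian inputs in dimension $d$, it is known that $O(d^2)$ eigenvalues carry 97.7\% of the trace for the output layer of a two-layer network. We determine the fraction of the trace left after $N$ eigenvalues, for every $N\ge2$. For the Fisher information of all weights of a network with $L$ hidden layers, this fraction is $\min(1,L\rho_N)$ up to universal constants, where $\rho_N$ is an explicit function of the input covariance. The law holds for every centered log-concave input distribution, in every dimension and at every depth. Its upper bound holds for every distribution with finite second moment. Its lower bound needs only that the leading principal components be within a bounded number of nats per component of a Gaussian. For the output layer we prove a corresponding law with $\rho_N^3$. As a consequence we obtain the Bayes redundancy of the linearized network at every sample size.
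\end{abstract}

\section{Introduction}

We study how many functions are needed to approximate a wide, bias-free ReLU network with random weights, as measured by the spectrum of its Fisher information matrix (FIM). The simplest model has $d$ inputs, $m$ hidden units and the output
\begin{equation}\label{model}
y=\sum_{j=1}^m v_j\,\sigma(x^\top W_{*j})+\epsilon .
\end{equation}
Here $\sigma$ is the ReLU, $\epsilon$ is standard Gaussian noise, and the entries of $W\in\R^{d\times m}$ are independent $\mathcal N(0,1/m)$ variables.

For standard Gaussian $x$, Takeishi et al.\ \cite{TIT,TT} found that $O(d^2)$ eigenvalues carry 97.7\% of the trace of the FIM of $v$, however large $m$ is. They used this to obtain minimum description length (MDL) risk bounds. Ho, Takeishi and Takeuchi \cite{HTT} identified the corresponding functions as combinations of $\|x\|$, $x_l$ and $x_\alpha x_\beta/\|x\|$; see also \cite{Takeuchi}. Their analysis rests on rotational invariance, and they leave open what happens for correlated or non-Gaussian inputs and for deeper networks.

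The figure 97.7\% describes one point of the curve
\[
R(N)=\frac{\sum_{j>N}\lambda_j}{\sum_j\lambda_j},
\]
where $\lambda_1\ge\lambda_2\ge\cdots$ are the Fisher eigenvalues in the infinite-width limit. This curve is the relative mean squared error of the best $N$-dimensional linear model for the linearized network with isotropic random coefficients. In this paper we determine the whole curve up to constants, with no symmetry assumption on the input. We write $\Ro$ for the curve of the output weights in \eqref{model}, and $R_L$ for the curve of all weights of a network with $L$ hidden layers.

Let $a_1\ge\dots\ge a_d$ be the eigenvalues of $\Sigma=\E[xx^\top]$, scaled so that their sum is $1$. Put
\[
h(t)=\tfrac12\log(1+t)+t\log(1+1/t),\qquad
j(\rho)=\min\Bigl\{j\ge1:\sum_{i>j}a_i\le\rho^2\Bigr\},
\]
and define, for real $N\ge1$,
\begin{equation}\label{defH}
H(\rho)=\sum_{i=2}^{j(\rho)}h\bigl(a_i/\rho^2\bigr),\qquad
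\rho_N=\inf\{\rho>0:H(\rho)\le\log N\}.
\end{equation}
Our main results are as follows, with universal implied constants.
\begin{align*}
R_L(N)&\lesssim\min(1,L\rho_N)&&\text{for every input distribution,}\\
R_L(N)&\asymp\min(1,L\rho_N)&&\text{for every centered log-concave input,}\\
\Ro(N)&\asymp\rho_N^3&&\text{for every centered log-concave input.}
\end{align*}
The first two lines hold for all $N\ge2$. The third holds for $N\ge(d+1)^2$ when $1/a_1\ge\max(2,\log(d+1))$.

Three things follow. First, covariance determines the curve over a large class of inputs. A Gaussian and the uniform distribution on a convex body, if centered with the same covariance, have the same curve $R_L$ up to a constant. Second, these inputs are the hardest ones with that covariance, again up to a constant. Third, depth only changes the resolution: for small $\varepsilon$, the number $N(\varepsilon)$ of eigenfunctions needed to capture a fraction $1-\varepsilon$ of the trace satisfies
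\[
H(C\varepsilon/L)\le\log N(\varepsilon)\le H(c\varepsilon/L)+\log2 .
\]

The two terms of $h$ correspond to two ways of approximating. A direction with $a_i\gg\rho^2$ is cut into about $\sqrt{a_i}/\rho$ intervals. A direction with $a_i\ll\rho^2$ is described by low-degree monomials, as in \cite{HTT}. One direction is free because the network is homogeneous. The upper bound is accordingly attained by piecewise polynomials in $x/\|x\|$, multiplied by $\|x\|$.

The lower bound must handle dependent coordinates, for which no eigenfunctions are available. We embed the features in a tensor product with one factor for each principal component. We then remove the factors one at a time, using an inequality that King \cite{King} proved for entanglement-breaking quantum channels. This reduces the problem to the chain rule for relative entropy. For log-concave inputs, the entropy bound that we need is the slicing theorem of Klartag and Lehec \cite{KL}, in the form given by Bobkov and Madiman \cite{BM}. A tool of this strength is unavoidable, since our law implies the slicing theorem in return.

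The infinite-width FIM has the spectrum of the neural tangent kernel (NTK) \cite{Jacot}. Its rate of decay is known on the sphere \cite{BiettiMairal,BiettiBach} and on general domains \cite{Li}. These results fix the dimension, the depth and the distribution, and their constants depend on all three. In high dimension, Ghorbani et al.\ \cite{GMMM} describe the eigenspaces of fixed degree for uniform inputs on the sphere. Formula \eqref{defH} covers both regimes and the range between them.

For anisotropic Gaussian inputs, Wortsman and Loureiro \cite{WL} bound the eigenvalues of smooth inner-product kernels, with constants that depend on the degree. Paquette, Xiao and Zhu \cite{PXZ} treat polynomial activations and power-law covariances. They leave the ReLU open, and observe numerically that non-Gaussian inputs with the same covariance behave alike. Karkada et al.\ \cite{Karkada} propose that the covariance alone predicts the kernel eigensystem when the data are close enough to Gaussian, and prove this for Gaussian data in limiting cases of the kernel. We prove a statement of this kind for the tail sums of ReLU kernels, with closeness measured by relative entropy. We know of no earlier two-sided bound that is uniform in the dimension, covariance, depth and rank, even for Gaussian inputs.

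\section{Preliminaries}

We fix the notation and recall the kernels that describe the Fisher information.

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean or Hilbert norm and $\|\cdot\|_p$ for the Schatten norms of operators. Logarithms are natural, $\log_+t=\max(0,\log t)$, and $D(\cdot\|\cdot)$ is relative entropy. The letters $c,C$ denote positive universal constants that may change from line to line, and $\lesssim$, $\asymp$ hide only such constants. Dependence on a parameter is shown by a subscript.

We assume $\E\|x\|^2<\infty$. After rotating, scaling and restricting to the range of $\Sigma$, we have $\Sigma=\mathrm{diag}(a_1,\dots,a_d)$ with $a_1\ge\dots\ge a_d>0$ and $\sum_ia_i=1$. We assume $d\ge2$. Put $u=x/\|x\|$ and $\xi_i=x_i/\sqrt{a_i}$. We also use
\[
b(t)=t\log(1+1/t),\qquad B(\rho)=\sum_{i=2}^{j(\rho)}b(a_i/\rho^2).
\]

\subsection{Fisher Information in the Infinite-Width Limit}
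The FIM $\E[\nabla f(x)\nabla f(x)^\top]$ of a regression model has the same nonzero eigenvalues as the integral operator with kernel $\nabla f(x)^\top\nabla f(x')$ on $L^2$ of the input distribution. Let
\[
\kappa_0(t)=1-\frac{\arccos t}{\pi},\qquad
\kappa_1(t)=t\,\kappa_0(t)+\frac{\sqrt{1-t^2}}{\pi}.
\]
In the infinite-width limit, and after normalizing the trace to $1$, our kernels have the form
\begin{equation}\label{kernel}
k(x,x')=\|x\|\,\|x'\|\,\kappa(u^\top u'),\qquad
\kappa(t)=\sum_{\ell\ge0}c_\ell t^\ell,\quad c_\ell\ge0,\quad\sum_\ell c_\ell=1 .
\end{equation}
For the output weights of \eqref{model}, $\kappa=\kappa_1$ \cite{ChoSaul}. For all weights of a network with $L\ge1$ hidden layers in the standard NTK parametrization \cite{Jacot,BiettiBach}, $\kappa$ is
\begin{equation}\label{ntk}
\kappa^{(L)}(t)=\frac1{L+1}\sum_{k=0}^L\cos\vartheta_k\prod_{i=k}^{L-1}\Bigl(1-\frac{\vartheta_i}\pi\Bigr),
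\qquad\cos\vartheta_0=t,\quad\cos\vartheta_{i+1}=\kappa_1(\cos\vartheta_i).
\end{equation}
We define $\Ro(N)$ and $R_L(N)$ as the sums of the eigenvalues after the $N$th for these two kernels. The first three coefficients of $\kappa_1$ are $1/\pi$, $1/2$ and $1/2\pi$, and their sum is the 97.7\% of \cite{TIT}.

\subsection{Residual Trace and Approximation in Function Space}
Let $k(x,x')=\langle\Phi(x),\Phi(x')\rangle$ with $\E\|\Phi(x)\|^2<\infty$, and let $K$ be its integral operator. By the singular value decomposition, the sum $R_k(N)$ of the eigenvalues after the $N$th satisfies
\begin{equation}\label{var}
R_k(N)=\min_\Psi\E\|\Phi(x)-\Psi(x)\|^2
=\min_\Pi\E\|(I-\Pi)\Phi(x)\|^2=\min_P\tr\bigl((I-P)K\bigr).
\end{equation}
Here $\Psi$ ranges over maps whose coordinates all lie in one function space of dimension at most $N$, and $\Pi,P$ over orthogonal projections of rank at most $N$. Thus $R_k(N)$ is concave and superadditive in $k$. It does not increase when $\Phi$ is multiplied by a function bounded by $1$. For \eqref{kernel} we can take $\Phi(x)=\|x\|\bigoplus_\ell\sqrt{c_\ell}\,u^{\otimes\ell}$.

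\subsection{Inputs at Bounded Entropy Distance from a Gaussian}
We say that $x$ satisfies condition $(G_\Delta)$ if
\[
D\bigl((\xi_1,\dots,\xi_k)\,\big\|\,\mathcal N(0,I_k)\bigr)\le\Delta k\qquad\text{for }k=1,\dots,d .
\]
The left side equals $\frac k2\log(2\pi e)$ minus the differential entropy of $(\xi_1,\dots,\xi_k)$.

The slicing theorem \cite{KL} states that a centered log-concave density on $\R^k$ with identity covariance is bounded by $C^k$. Marginals of log-concave vectors are log-concave, and a density bounded by $C^k$ has entropy at least $-k\log C$. Hence \emph{every centered log-concave input satisfies $(G_\Delta)$ with a universal $\Delta$.}

The condition also allows multimodal inputs. If $x$ is the sum of an arbitrary vector and an independent Gaussian vector with covariance $\delta\Sigma$, then $(G_\Delta)$ holds with $\Delta=\frac12\log(1/\delta)$, because adding an independent vector does not decrease entropy.

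\section{Main Results}

We first give the upper and lower bounds for the Fisher information of all weights, then treat the output layer, and finally draw consequences. All proofs are in the appendices.

\begin{thm}\label{upper}
For every input distribution, every $L\ge1$ and every $N\ge2$,
\[
R_L(N)\le C\min(1,L\rho_N).
\]
\end{thm}

\begin{thm}\label{lower}
If $x$ satisfies $(G_\Delta)$, then for every $L\ge1$ and every $N\ge1$,
\[
R_L(N)\ge c_\Delta\min(1,L\rho_N),\qquad \Ro(N)\ge c_\Delta\,\rho_N^3 .
\]
In particular, for every centered log-concave input and every $N\ge2$,
\begin{equation}\label{law}
R_L(N)\asymp\min(1,L\rho_N).
\end{equation}
\end{thm}

{\bf Remark:} The lower bound needs a hypothesis. If $x=\pm e_i$ with probability $a_i/2$ each, then $\E[xx^\top]=\Sigma$ but $R_L(2d)=0$.

The kernel of the output layer is smoother. To attain the cubic rate we multiply the approximating functions by affine functions, which costs a factor $d+1$ in rank.

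\begin{thm}\label{out}
Let $x$ be centered and log-concave with $a_1\le1/2$. Then $\Ro((d+1)N)\le C\rho_N^3$ for every $N\ge1$. If also $a_1\le1/\log(d+1)$, then
\[
\Ro(N)\asymp\rho_N^3\qquad\text{for every }N\ge(d+1)^2 .
\]
\end{thm}

For two-layer networks these results transfer to finite width by a standard argument. Let $J$ be the FIM of $v$ in \eqref{model}. Let $J'$ be the FIM of $(v,W)$, evaluated at independent $v_j\sim\mathcal N(0,1/m)$.

\begin{prop}\label{width}
Let $\widehat R(N)$ be the sum of the eigenvalues after the $N$th of $2J$ (respectively $J'$), and let $R=\Ro$ (respectively $R_1$). For every input distribution and all $m,N\ge1$,
\[
\E\widehat R(N)\le R(N),\qquad \E\bigl|\widehat R(N)-R(N)\bigr|\le C\sqrt{N/m}.
\]
\end{prop}

So the upper bounds hold in expectation at every width. The two-sided bounds hold at rank $N$ with probability at least $0.9$ once $m\ge CN/R(N)^2$.

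Next we consider description length. Put a Gaussian prior on the parameters of the linearized network, so that $f$ is the centered Gaussian process with kernel \eqref{kernel}, $\kappa=\kappa^{(L)}$. Observe $y_s=f(x_s)+\epsilon_s$ at $n$ independent inputs. The average redundancy of the Bayes code for the labels is the mutual information
\[
I_n=\tfrac12\,\E\log\det\bigl(I+[k(x_s,x_t)]_{s,t\le n}\bigr).
\]

\begin{thm}\label{code}
Let $\Gamma(s)=\min\{1,\ \min_{N\ge2}(N/s+L\rho_N)\}$, with $N$ an integer. For every input distribution, $I_n\le C\sum_{s=1}^n\Gamma(s)$. Under $(G_\Delta)$, $I_n\ge c_\Delta\sum_{s=1}^n\Gamma(s)$.
\end{thm}

Finally, we show that \eqref{law} is as strong as the slicing theorem.

\begin{prop}\label{slice}
Let $x$ be uniform on a centered convex body $\Omega$ with $\Sigma=I/d$, and let $\mathcal L_\Omega=d^{-1/2}\,\mathrm{vol}(\Omega)^{-1/d}$ be its isotropic constant. Then
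\[
\limsup_{N\to\infty}\frac{R_1(N)}{\rho_N}\le\frac C{\mathcal L_\Omega}.
\]
Hence \eqref{law} implies that $\mathcal L_\Omega$ is bounded by a universal constant.
\end{prop}

\section{Examples}

Table \ref{tab} evaluates \eqref{defH} for several covariances. The entries follow from $h(t)\asymp t\log(e/t)$ for $t\le1$ and $h(t)=\frac12\log t+O(1)$ for $t\ge1$. For small $\rho$ in the listed ranges, power-law decay gives $H(\rho)\asymp_\alpha\rho^{-2/\alpha}$, and exponential decay gives $H(\rho)=\log^2(1/\rho)+O(\log(1/\rho))$.

\begin{table}[h]
\centering
\caption{The resolution $\rho_N$, up to constants that do not depend on $d$ or $N$.}\label{tab}
\begin{tabular}{lll}
\toprule
Covariance & Range & $\rho_N$\\
\midrule
$a_i=1/d$ & $d\le N\le e^d$ & $\sqrt{\log(ed/\log N)/\log N}$\\
$a_i=1/d$ & $N\ge e^d$ & $d^{-1/2}N^{-1/(d-1)}$\\
$a_i\propto i^{-\alpha}$, $\alpha>1$ & $2\le N\le e^d$ & $(\log N)^{-\alpha/2}$\\
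$a_i\propto e^{-i}$ & $2\le N\le e^{d^2/4}$ & $e^{-\sqrt{\log N}}$\\
\bottomrule
\end{tabular}
\end{table}

At $N=d^k$, with $k\ge3$ fixed and $d$ large, the first row gives $\Ro(N)\asymp k^{-3/2}$. This continues the 2.3\% of \cite{TIT,HTT} to higher degrees and to all isotropic log-concave inputs. The second row gives the classical decay exponent together with its dependence on $d$. The third row shows that the ReLU residual decays only logarithmically on power-law inputs, whereas polynomial activations preserve the power law \cite{PXZ}.

\section{Conclusion and Discussion}

We have determined, up to universal constants, how well a wide random ReLU network can be approximated by a linear model of any given dimension when its input is centered and log-concave. The answer depends on the input only through the function $H$ of its covariance. The same function bounds the residual of the full Fisher information for arbitrary inputs and gives the Bayes redundancy.

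Condition $(G_\Delta)$ suggests why Gaussian calculations can remain informative for data that are far from Gaussian. It allows a total relative entropy proportional to the dimension, so the input may be almost singular with respect to the Gaussian. Such a departure changes the residual trace $R_L$ by only a constant factor.

\section{Limitations}

First, the results concern tail sums. They do not identify individual eigenvalues or eigenfunctions. The constants have not been optimized, and we report no simulations.

Second, the lower bound does not cover data on a curved manifold of low dimension, where $(G_\Delta)$ fails. Theorem \ref{upper} still applies there but can be loose.

Third, the upper bound for the output layer assumes log-concavity and $a_1\le1/2$. It loses a factor $d+1$ in rank when $1/a_1<\log(d+1)$.

Finally, the weights are random rather than trained, and finite width is treated only for two-layer networks.

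\newpage
\section*{Appendix}
\appendix

\section{Proof of Theorem \ref{upper}}\label{AppA}

Elementary estimates on $h$, $\rho_N$ and $c_\ell$ are collected in Appendix \ref{AppG}. We first approximate all tensor powers at once on the part of the sphere inside an ellipsoidal cylinder.

\begin{lem}\label{cell}
Let $1\le j\le d$ and $t_2,\dots,t_j,\rho>0$. Put $\beta_i=\log(1+1/t_i)$, $T=1+\sum_{i=2}^jb(t_i)$ and
\[
Q(u)=\frac1T\sum_{i=2}^j\beta_iu_i^2+\sum_{i>j}u_i^2,\qquad
U=\{u\in S^{d-1}:Q(u)\le\rho^2\}.
\]
For $q\in\{1,2\}$ there are a space $V$ of functions on $U$ and maps $\Psi_\ell$ with coordinates in $V$ such that, for all $u\in U$ and $\ell\ge0$,
\[
\dim V\le(d+1)^{q-1}\exp\Bigl(\sum_{i=2}^jh(t_i)+CT\Bigr),\qquad
\|u^{\otimes\ell}-\Psi_\ell(u)\|^2\le C\min(1,\ell\rho^2)^q .
\]
\end{lem}

\begin{proof}
Let $\mathcal I=\{2\le i\le j:t_i\ge1\}$ and $n=|\mathcal I|$, so that $n\le2T$. Let $\mathcal E$ be the span of $e_1$ and the $e_i$ with $i\in\mathcal I$. Put $r^2=2T\rho^2$. We have $\beta_i\ge(\log2)/t_i$ on $\mathcal I$ and $\beta_i\ge\log2$ elsewhere. Hence every $u\in U$ satisfies
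\[
\sum_{i\in\mathcal I}u_i^2/t_i\le r^2,\qquad\|u_{\mathcal E^\perp}\|\le r .
\]

\emph{Cells.} Suppose first that $r\le1/2$. The unit vector $u'=u_{\mathcal E}/\|u_{\mathcal E}\|$ satisfies $\|u-u'\|\le\sqrt2\,r$ and $\sum_{\mathcal I}u_i'^2/t_i\le4r^2/3$. Let $\mathcal C$ be a maximal $r/2$-separated set of such vectors. Then each $u\in U$ is within distance $2r$ of its nearest center $o\in\mathcal C$.

Dilate $\mathcal C$ by those of the factors $1,1+r/2,1+r,\dots$ that are at most $2$. This gives at least $2|\mathcal C|/r$ points, which are $r/2$-separated. The open balls of radius $r/4$ about them in $\mathcal E$ are disjoint and lie in $\{|y_1|\le3,\ \sum_{\mathcal I}y_i^2/t_i\le9r^2\}$. Comparing volumes gives
\[
|\mathcal C|\le C^{n+1}\prod_{i\in\mathcal I}\sqrt{t_i}.
\]
Put $\gamma=u^\top o\ge1-2r^2\ge1/2$. Then $0\le-\log\gamma\le8T\rho^2$. Round $-\log\gamma$ up to a multiple of $\rho^2$ to obtain $\tilde\gamma\in[e^{-\rho^2}\gamma,\gamma]$. A cell is a set on which $(o,\tilde\gamma)$ is constant. There are at most $10T|\mathcal C|$ cells.

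\emph{Monomials.} On a cell, choose the following orthonormal basis and give each vector a cost.
\begin{itemize}
\item The center $o$ has cost $0$.
\item The $n$ vectors of an orthonormal basis of $\mathcal E\cap o^\perp$ have cost $1$.
\item The vector $e_i$ has cost $\beta_i$ if $2\le i\le j$ and $i\notin\mathcal I$, and cost $2T$ if $i>j$.
\end{itemize}
The coordinates of $u^{\otimes\ell}$ are indexed by words of length $\ell$ in this basis. Their squares form the law of a word with i.i.d.\ letters. The letter costs $X_1,\dots,X_\ell$ have mean at most $4r^2+2T\rho^2=10T\rho^2$.

For $q=1$, keep the words with $\sum_kX_k\le T$. By Markov's inequality, the discarded mass is at most $10\ell\rho^2$. For $q=2$, keep the words with $\sum_kX_k-\max_kX_k\le T$. Since
\[
\Bigl(\sum_kX_k-\max_kX_k\Bigr)^2\le\sum_{k\ne k'}X_kX_{k'},
\]
the discarded mass is at most $(10\ell\rho^2)^2$. In each coordinate that is kept, replace $\gamma$ by $\tilde\gamma$. This adds a squared error of at most $(1-e^{-\ell\rho^2})^2$ and defines $\Psi_\ell$.

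On a cell, each kept coordinate is now a multiple of a monomial in the coordinates other than $\gamma$. A monomial of cost at most $T$ contains no $u_i$ with $i>j$. The number of such monomials is therefore at most
\[
e^T\sum_{\text{monomials}}e^{-\mathrm{cost}}
=e^T(1-e^{-1})^{-n}\prod_{2\le i\le j,\ i\notin\mathcal I}(1+t_i)\le e^{CT},
\]
where the sum runs over monomials in the remaining variables. For $q=2$, one extra factor is allowed, which multiplies the count by at most $d+1$. Let $V$ be the span of these monomials restricted to the cells. It does not depend on $\ell$.

If $r>1/2$, use a single cell, no center, and cost $1$ for all $n+1$ basis vectors of $\mathcal E$. The mean cost is at most $1+2T\rho^2\le10T\rho^2$, and the same argument applies.
\end{proof}

Now fix $\rho>0$, and put $j=j(\rho)$ and $t_i=a_i/\rho^2$. For $s=0,1,\dots$, apply Lemma \ref{cell} with $2^{-s}t_i$ in place of $t_i$ and $16^s\rho$ in place of $\rho$. Call the resulting objects $T_s,Q_s,U_s,V_s$.

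Let $\widetilde\P$ be the law of $u$ under the probability measure $\|x\|^2d\P$. Then $\widetilde\E u_i^2=a_i$, so
\begin{equation}\label{ps}
\widetilde\E\,Q_s(u)\le2^{s+1}\rho^2,\qquad p_s:=\widetilde\P(u\notin U_s)\le2^{1-7s}.
\end{equation}
Set $p_{-1}=1$. Let $s^*$ be the least $s\ge0$ with $2^{-s}\sum_{i=2}^jt_i\le1$. Then
\begin{equation}\label{sstar}
1-a_1\le2^{s^*+1}\rho^2 .
\end{equation}
Assign $u$ to the first $s<s^*$ with $u\in U_s$, and use the maps $\Psi_\ell$ of $U_s$ there. Piece $s$ has $\widetilde\P$-mass at most $p_{s-1}$, and the unassigned set has mass at most $p_{s^*-1}$.

To count dimensions, let $F(s)=\sum_{i=2}^jh(2^{-s}t_i)$ for all integers $s$. Lemma \ref{Hlem}(a) gives a universal integer $s_0$ with $F(s)+CT_s\le F(s-s_0)+C$. If $s^*\ge1$, it also gives $F(s-1)-F(s)\ge(\log2)^2/2$ for every $s<s^*$. Summing a geometric series,
\begin{equation}\label{dim}
2+\sum_{0\le s<s^*}\dim V_s\le C(d+1)^{q-1}e^{F(-s_0)}\le C_1(d+1)^{q-1}e^{H(\rho/C_1)}
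\end{equation}
for a universal $C_1\ge2$.

Take $q=1$. On the unassigned set put $\Psi_\ell(u)=(\pm e_1)^{\otimes\ell}$, with the sign of $u_1$. This uses two functions and has squared error $2-2|u_1|^\ell\le2\min(1,\ell(1-u_1^2))$. Insert $\Psi(x)=\|x\|\bigoplus_\ell\sqrt{c_\ell}\,\Psi_\ell(u)$ in \eqref{var}. By Lemma \ref{coef}(a) and the Cauchy--Schwarz inequality, the error is at most
\[
CL\sum_{0\le s<s^*}p_{s-1}16^s\rho+CL\sqrt{(1-a_1)\,p_{s^*-1}}\le CL\rho,
\]
where we used \eqref{ps} and \eqref{sstar}.

For $N\ge C_1$, choose $\rho=2C_1\rho_{N/C_1}$. Then \eqref{dim} is at most $N$, and $\rho\le C\rho_N$ by Lemma \ref{Hlem}(c). For $2\le N<C_1$, use $(\pm e_1)^{\otimes\ell}$ everywhere. This gives $R_L(N)\le CL\sqrt{1-a_1}=CL\rho_1\le CL\rho_N$. Since also $R_L(N)\le1$, the theorem follows. \qed

\section{Proof of Theorem \ref{lower}}\label{AppB}

We need three lemmas. The first is King's inequality \cite{King}, with his proof.

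\begin{lem}\label{king}
Let $X,Y$ be random positive operators with bounded traces, possibly dependent, and let $p\ge1$. If $\|Y\|_p\le1$ almost surely, then $\|\E[X\otimes Y]\|_p\le\|\E X\|_p$.
\end{lem}

\begin{proof}
By approximation in trace norm, it suffices to treat a finite sum $\sum_\nu X_\nu\otimes Y_\nu$ of matrices. Let $V$ be the block column with entries $X_\nu^{1/2}$, and put $F=V\otimes I$ and $M=\bigoplus_\nu I\otimes Y_\nu$. The sum equals $F^*MF$. The Lieb--Thirring inequality \cite{LT} states that $\tr(F^*MF)^p\le\tr\bigl((FF^*)^pM^p\bigr)$. The right side is
\[
\sum_\nu\tr\bigl[((VV^*)^p)_{\nu\nu}\bigr]\,\tr Y_\nu^p\le\tr(VV^*)^p=\tr\Bigl(\sum_\nu X_\nu\Bigr)^p. \qedhere
\]
\end{proof}

For $z\in\mathbb C$, let $\phi(z)=e^{-|z|^2/2}(z^n/\sqrt{n!})_{n\ge0}$, a unit vector in $\ell^2$, and let $P(z)=\phi(z)\phi(z)^*$. For real $y,y'$ we have $\langle\phi(y),\phi(y')\rangle=e^{-(y-y')^2/2}$. Multiplying $z$ by a fixed phase conjugates $P(z)$ by a unitary. For $0<\eta\le1/2$, put
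\[
p=\frac1{1-\eta},\qquad g(t)=t\min\{1,\eta\log(e/t)\}\quad(0<t\le1).
\]
The function $g$ is increasing, and $g(1)=\eta$.

\begin{lem}\label{one}
Let $\xi$ be a real random variable with density $f$ and $D=D(\xi\|\mathcal N(0,1))<\infty$, and let $s>0$.
\begin{enumerate}
\item[(a)] If $\log w=\eta\bigl(\frac12\log s-\log_+f(\xi)-1\bigr)$, then $\|\E[wP(\sqrt s\,\xi)]\|_p\le1$.
\item[(b)] If $0<s'\le\min(s,1)$, then $-\log\|\E P(\sqrt s\,\xi)\|_p\ge\frac1{32}e^{-4D-4}g(s')$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The map $\psi\mapsto\int_\R\psi(y)P(y)\,dy$ has norm at most $1$ from $L^1$ to the trace class. It has norm at most $\sqrt{2\pi}$ from $L^\infty$ to the bounded operators, because $\int P(y)\,dy$ has the same norm as convolution with $e^{-y^2/2}$. By interpolation, its norm from $L^p$ to the Schatten $p$-class is at most $(2\pi)^{\eta/2}\le e^\eta$. Let $f_s$ be the density of $\sqrt s\,\xi$. Then $wf_s\le e^{-\eta}f_s^{1/p}$, and $f_s^{1/p}$ has $L^p$ norm $1$.

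(b) Let $\delta=e^{-2D-2}$. An interval $I$ of length $2\delta$ has Gaussian measure at most $\delta$. Data processing gives $\P(\xi\in I)\log(1/\delta)\le D+\log2$, so $\P(\xi\in I)\le1/2$. Put $S=\E P(\sqrt s\,\xi)$ and $\varepsilon=s'\delta^2/8$. By Schur's test,
\[
\|S\|_\infty\le\sup_y\E\,e^{-s(\xi-y)^2/2}\le\tfrac12+\tfrac12e^{-s'\delta^2/2}\le1-\varepsilon .
\]
Since $\tr S=1$, the spectrum of $S$ is majorized by $(1-\varepsilon,\varepsilon)$. As $p-1\ge\eta$, we get
\[
\tr S^p\le(1-\varepsilon)^p+\varepsilon^p\le1-\varepsilon(1-\varepsilon^\eta).
\]
Finally, $p\le2$ and $1-\varepsilon^\eta\ge\frac12\min\{1,\eta\log(e/s')\}$.
\end{proof}

The third lemma is the majorization of Schur products \cite{BS}. For a bounded random weight $\omega\ge0$, let $\Lambda_n(\omega)$ be the sum of the $N$ largest eigenvalues of $\E[\omega\,u^{\otimes n}(u^{\otimes n})^\top]$.

\begin{lem}\label{mono}
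$\Lambda_{n+1}(\omega)\le\Lambda_n(\omega)$.
\end{lem}

\begin{proof}
Let $K_n$ be the operator with kernel $(u^\top u')^n$ on $L^2(\omega\,d\P)$, and let $M_i$ be multiplication by $u_i$. Then $K_{n+1}=\sum_iM_iK_nM_i$ and $\sum_iM_i^2=I$. For a projection $\Pi$ of rank at most $N$, the operator $\Pi'=\sum_iM_i\Pi M_i$ satisfies $0\preceq\Pi'\preceq I$ and $\tr\Pi'\le N$. Hence $\tr(\Pi K_{n+1})=\tr(\Pi'K_n)\le\Lambda_n(\omega)$.
\end{proof}

We now show that a projection of rank $N$ misses a constant fraction of $u^{\otimes\ell}$ whenever $\ell\ge C_\Delta/\rho_N^2$.

\paragraph{Step 1: parameters.}
Put $\rho=\rho_N/10$, $t_i=a_i/\rho^2$, $j=j(\rho)$, $B=B(\rho)$ and $\eta=1/(2+2B)$. Then $H(\rho)>\log N$ and $j\ge2$, and $B\ge\log2$ by Lemma \ref{Hlem}(b). Let $A\ge1$ be a constant, to be chosen depending only on $\Delta$, and put $\tau=A^2/\rho^2$. For $i\ge2$ define
\[
\theta_i=\begin{cases}\eta&\text{if }t_i\ge1/A,\\ g(t_i)&\text{if }t_i<1/A,\end{cases}
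\qquad\Theta=\sum_{i=2}^d\theta_i .
\]
The sequence $\theta_i$ is nonincreasing, and $\theta_i\ge g(\min(t_i,1))$. We claim that
\begin{equation}\label{Theta}
\Theta\ge1/5 .
\end{equation}
If $\eta\log(e/t_j)\ge1$, then $\theta_i\ge t_i$ for all $i\ge j$, and $\sum_{i\ge j}t_i>1$ by the minimality of $j$. Otherwise $\theta_i\ge\eta\,b(t_i)$ for $2\le i\le j$, so $\Theta\ge\eta B\ge1/5$.

\paragraph{Step 2: a good event.}
Let $f_i$ be the conditional density of $\xi_i$ given $\xi_1,\dots,\xi_{i-1}$, and let $D_i\ge0$ be its relative entropy with respect to $\mathcal N(0,1)$. By the chain rule and $(G_\Delta)$, $\sum_{i\le k}\E D_i\le\Delta k$. Put
\[
Z_1=\log_+(1/|\xi_1|),\qquad Z_i=\log_+f_i(\xi_i)+D_i\quad(i\ge2).
\]
The Gaussian density is below $1$, and the negative part of a log-likelihood ratio has mean at most $1$. So $\E Z_i\le2\E D_i+1$ for $i\ge2$. Summation by parts gives $\E\sum_{i\ge2}\theta_iZ_i\le(4\Delta+2)\Theta$.

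The Donsker--Varadhan inequality, applied to $\frac12\log_+(1/|\xi_i|)$, gives $\E\log_+(1/|\xi_i|)\le2\E D_i+2$. By concavity of the logarithm, $\log_+(1/\|x\|)\le\sum_ia_i\log_+(1/|\xi_i|)$. Summing by parts again, both $Z_1$ and $\log_+(1/\|x\|)$ have mean at most $2\Delta+2$. With $M=30(4\Delta+2)$, the event
\[
G=\Bigl\{\sum_{i\ge2}\theta_iZ_i\le M\Theta,\quad Z_1\le M,\quad\|x\|\ge e^{-M}\Bigr\}
\]
therefore has probability at least $0.9$.

\paragraph{Step 3: removing one coordinate at a time.}
Let $\zeta$ be uniform on $[1,2]$ and $\chi$ uniform on the complex unit circle, independent of each other and of $x$. Put $z=\chi\sqrt{\tau\zeta}\,x\in\mathbb C^d$. Define bounded weights by
\begin{align*}
\log w_1&=\eta\bigl(\log_+(\tau a_1)-2Z_1\bigr),\\
\log w_i&=\tfrac\eta2\log_+t_i+\theta_i\bigl(\tfrac12\log A-9-4Z_i\bigr)\qquad(i\ge2).
\end{align*}
Write $\pi_n(\lambda)=e^{-\lambda}\lambda^n/n!$. The operator $S=\E[P(z_1)\mid x_1]$ is diagonal with trace $1$. Since $\int_0^\infty\pi_n=1$, its entries satisfy
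\[
\int_1^2\pi_n(\tau x_1^2\zeta)\,d\zeta\le\min\bigl(1,1/(\tau x_1^2)\bigr).
\]
Thus $\|S\|_p\le\|S\|_\infty^\eta\le1/w_1$, and so $\|\E[w_1P(z_1)]\|_p\le1$.

For $i\ge2$ we claim that
\begin{equation}\label{step}
\bigl\|\E[w_iP(z_i)\mid\chi,\zeta,x_1,\dots,x_{i-1}]\bigr\|_p\le1 .
\end{equation}
Apply Lemma \ref{one} conditionally, with $s=\zeta A^2t_i$. If $t_i\ge1/A$, then $\log s\ge\log_+t_i+\log A$, so $w_i$ is at most the weight in part (a). If $t_i<1/A$, use part (b) with $s'=At_i$. We have
\[
g(At_i)\ge\frac{A}{1+\log A}\,g(t_i)\ge\frac{\sqrt A}2\,\theta_i .
\]
Using $e^y\ge y$, the lower bound in (b) is at least $\theta_i(\frac12\log A-9-4D_i)$. This quantity is fixed by the conditioning and is at least $\log w_i$, which proves \eqref{step}.

Put $w=\prod_iw_i$ and $\phi_z=\bigotimes_i\phi(z_i)$. Lemma \ref{king} and \eqref{step} give, by induction on the number of factors, $\|\E[w\,\phi_z\phi_z^*]\|_p\le1$. By H\"older's inequality, every orthogonal projection $\Pi$ of finite rank satisfies
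\begin{equation}\label{holder}
\E\bigl[w\,\|\Pi\phi_z\|^2\bigr]\le(\operatorname{rank}\Pi)^\eta .
\end{equation}

\paragraph{Step 4: the weight is large on $G$.}
Let $n_0=\lceil15\tau\rceil$. By Lemma \ref{Hlem}(a),
\[
\eta\log N\le\eta H(\rho)\le\frac\eta2\sum_{i\ge2}\log_+t_i+1 .
\]
Also,
\[
\tau=A^2\sum_it_i\le A^2\max(1,t_1)\sum_i\min(1,t_i)\le A^2\max(1,t_1)/\eta .
\]
If $t_1\ge1$, then $A^2\max(1,t_1)=\tau a_1$. If $t_1<1$, then $B\ge(\rho^{-2}-2)\log2\ge98\log2$, so $\eta\le1/40$. In both cases,
\[
\eta\log(n_0+1)\le\eta\log_+(\tau a_1)+\tfrac1{20}\log A+3 .
\]
Take $A$ so large that $\frac12\log A\ge9+4M$. By \eqref{Theta}, on $G$ we have
\[
\log w-\eta\log\bigl((n_0+1)N\bigr)\ge\tfrac1{20}\log A-\tfrac15(9+4M)-M-4 .
\]
Fix $A=A_\Delta$ so that the right side is at least $\log10$. Then \eqref{holder} gives
\begin{equation}\label{tenth}
\E\bigl[1_G\|\Pi\phi_z\|^2\bigr]\le0.1\qquad\text{whenever }\operatorname{rank}\Pi\le(n_0+1)N .
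\end{equation}

\paragraph{Step 5: return to the network.}
By the multinomial theorem, the component of $\phi_z$ with total index $n$ can be identified isometrically with the symmetric tensor $\chi^n\sqrt{\pi_n(\|z\|^2)}\,u^{\otimes n}$. Put $\omega_n=1_G\,\pi_n(\|z\|^2)$. Taking the best projection of rank $N$ in each component $n\le n_0$, \eqref{tenth} gives $\sum_{n\le n_0}\Lambda_n(\omega_n)\le0.1$. Since $\E\|z\|^2=3\tau/2$, Markov's inequality gives $\sum_{n>n_0}\E\omega_n\le0.1$.

For $\ell\ge n_0$, subadditivity of $\Lambda_\ell$ and Lemma \ref{mono} now yield
\[
\Lambda_\ell(1_G)\le\sum_{n\le n_0}\Lambda_n(\omega_n)+0.1\le0.2 .
\]
So the feature map $1_G\,u^{\otimes\ell}$ has residual at least $0.7$ after $N$ eigenvalues.

Let $\bar k$ be the kernel \eqref{kernel} with each norm $\|x\|$ replaced by $\min(1,\|x\|)$. By the properties stated after \eqref{var},
\begin{equation}\label{clip}
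R_k(N)\ge R_{\bar k}(N)\ge0.7\,e^{-2M}\sum_{\ell\ge n_0}c_\ell,\qquad n_0\le C_\Delta/\rho_N^2 .
\end{equation}
Lemma \ref{coef} gives both lower bounds. Together with Theorem \ref{upper} and the slicing theorem, they give \eqref{law}. \qed

\section{Proof of Theorem \ref{out}}

We first show that $\P(\|x\|\le\varepsilon)\le C\varepsilon^2$. Since $a_1\le1/2$, the coordinates split into two groups, each of total variance at least $1/4$. Let $Y\in\R^2$ consist of the two sums of $\pm x_i$ over the groups, with independent random signs. For fixed signs, $Y$ is log-concave with covariance at least $I/4$, so its density is at most $C$. For fixed $x$ with $\|x\|\le\varepsilon$, we have $\|Y\|\le\sqrt2\,\varepsilon$ with probability at least $1/2$. This proves the claim, and hence $\E\|x\|^{-9/5}\le C$.

Use the construction of Appendix \ref{AppA} with $q=2$. Borell's lemma \cite{Borell} states that the $L^r$ norm of a seminorm of a log-concave vector is at most $Cr$ times its mean, for $r\ge1$. Applying it to $\sqrt{Q_s}$ and using H\"older's inequality,
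\[
\widetilde\E\,Q_s(u)^{7/4}=\E\bigl[Q_s(x)^{7/4}\|x\|^{-3/2}\bigr]
\le\bigl(\E Q_s(x)^{21/2}\bigr)^{1/6}\bigl(\E\|x\|^{-9/5}\bigr)^{5/6}\le C(2^s\rho^2)^{7/4}.
\]
So \eqref{ps} improves to $p_s\le C2^{-49s/4}$.

Put $\Psi_\ell=0$ on the unassigned set. By \eqref{sstar}, $2^{-s^*}\le4\rho^2$. By Lemma \ref{coef}(b), the total error is at most
\[
C\sum_{0\le s<s^*}p_{s-1}(16^s\rho)^3+p_{s^*-1}\le C\rho^3 .
\]
For real $N\ge C_1$, the choice $\rho=2C_1\rho_{N/C_1}$ and \eqref{dim} give $\Ro(\lfloor(d+1)N\rfloor)\le C\rho_N^3$. For $N<C_1$ this is trivial, because $\rho_N\ge c$.

For the second statement, let $N'=N/(d+1)\ge d+1$ and $\rho=\rho_{N'}/2$. We show that $B(\rho)\ge c\log(d+1)$. If $a_1\le\rho^2$, then $B(\rho)\ge H(\rho)/2\ge\frac12\log(d+1)$ by Lemma \ref{Hlem}(a). Otherwise, since $\rho^2\le(1-a_1)/4$,
\[
B(\rho)\ge\log2\sum_{i=2}^{j(\rho)}\frac{a_i}{a_1}\ge\frac c{a_1}\ge c\log(d+1).
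\]
Lemma \ref{Hlem}(a) now gives $H(\rho/C)\ge H(\rho)+\log(d+1)>\log N$. Hence $\rho_{N'}\le C\rho_N$ and $\Ro(N)\le C\rho_N^3$. Theorem \ref{lower} supplies the lower bound. \qed

\section{Proof of Proposition \ref{width}}

The integral operator $\widehat K$ of $2J$ or $J'$ is an average of $m$ i.i.d.\ positive operators, one for each hidden unit, whose mean is the limiting operator $K$. The trace of each is at most $2Z^\top\Sigma Z+Z_0^2$, where $(Z_0,Z)$ is standard Gaussian. Its second moment is thus bounded by $C$. Therefore $\E|\tr(\widehat K-K)|$ and $\E\|\widehat K-K\|_2$ are at most $C/\sqrt m$. The first claim is concavity in \eqref{var}. The second follows from
\[
|\widehat R(N)-R(N)|\le|\tr(\widehat K-K)|+\sqrt N\,\|\widehat K-K\|_2 .
\]
This completes the proof. \qed

\section{Proof of Theorem \ref{code}}

For any kernel, $\sum_j\min(\lambda_j,1/s)=\min_{N\ge0}\{N/s+R_k(N)\}$. Omitting $N=1$ changes this minimum by at most a factor $2$. By Theorem \ref{upper}, it is at most $C\Gamma(s)$ for $k$. Under $(G_\Delta)$ it is at least $c_\Delta\Gamma(s)$ for $\bar k$, by \eqref{clip} and $R_{\bar k}(0)\ge0.9e^{-2M}$.

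Concavity of $\log\det$ in feature space, together with $\lambda_j\le1$, gives
\[
2I_n\le\sum_j\log(1+n\lambda_j)\le2\sum_{s=1}^n\sum_j\min(\lambda_j,1/s).
\]
This is the upper bound.

Replacing $k$ by $\bar k$ does not increase the determinant. Let $\bar\Phi_s$ be the feature vector of $x_s$ for $\bar k$, and let $\bar\lambda_j$ be the eigenvalues of $\bar k$. The logarithm of the new determinant is $\sum_s\log(1+\nu_s)$, where
\[
\nu_s=\Bigl\langle\bar\Phi_s,\Bigl(I+\sum_{t<s}\bar\Phi_t\bar\Phi_t^*\Bigr)^{-1}\bar\Phi_s\Bigr\rangle\le1 .
\]
As in \cite{OV}, operator convexity of the inverse gives
\[
\E\nu_s\ge\sum_j\frac{\bar\lambda_j}{1+(s-1)\bar\lambda_j}\ge\frac12\sum_j\min(\bar\lambda_j,1/s).
\]
Since $\log(1+\nu_s)\ge\nu_s/2$, the lower bound follows. \qed

\section{Proof of Proposition \ref{slice}}

Take $j=d$, $t_i=1$ and $q=1$ in Lemma \ref{cell}, and rotate. By Lemma \ref{coef}(a), on any spherical cap of radius $r$ the features of $\kappa^{(1)}$ are approximated by $C^d$ functions with squared error at most $Cr/\sqrt d$.

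Let $\varrho$ be the radial function of $\Omega$ and $\mu$ the uniform probability measure on the sphere. Split the sphere into finitely many pieces with null boundaries, on each of which $\varrho$ varies by a factor of at most $2$. Cover each piece by caps of radius $r/\sup\varrho$, the supremum being over that piece. For small $r$, a volume comparison bounds the number of caps by $C^dr^{1-d}\int\varrho^{d-1}d\mu$. Moreover,
\[
\Bigl(\int\varrho^{d-1}d\mu\Bigr)^{1/(d-1)}\le\Bigl(\int\varrho^dd\mu\Bigr)^{1/d}
\le C\sqrt d\,\mathrm{vol}(\Omega)^{1/d}=C/\mathcal L_\Omega .
\]
So the total rank is at most $(C/(r\mathcal L_\Omega))^{d-1}$. Since $\|x\|\le\varrho(u)$, the error is at most
\[
\frac{Cr}{\sqrt d}\,\E\frac{\|x\|^2}{\varrho(u)}\le\frac{Cr}{\sqrt d}.
\]
Choose $r=CN^{-1/(d-1)}/\mathcal L_\Omega$, and use $\rho_N\asymp d^{-1/2}N^{-1/(d-1)}$ for large $N$. \qed

\section{Computation of some sums}\label{AppG}

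\begin{lem}\label{Hlem}
Let $t>0$ and $A\ge1$.
\begin{enumerate}
\item[(a)] The function $b$ is increasing, and
\[
(\log2)\min(t,1)\le b(t)\le1,\quad h(t)\le\tfrac12\log_+t+2b(t),\quad h(At)\ge h(t)+\tfrac12b(t)\log A .
\]
\item[(b)] $\rho_1=\sqrt{1-a_1}$. If $\rho\le\rho_1/2$, then $B(\rho)\ge\log2$.
\item[(c)] $\rho_{AN}\ge\rho_N/(2A^2)$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The function $b$ is concave and increases from $0$ to $1$, with $b(1)=\log2$. This gives the first two bounds. For the third, use $b(t)\ge t/(1+t)$ to get
\[
th'(t)=b(t)-\frac t{2(1+t)}\ge\frac{b(t)}2 .
\]

(b) We have $H(\rho)=0$ exactly when $\rho^2\ge1-a_1$. If $\rho\le\rho_1/2$, then $\sum_{i=2}^{j(\rho)}a_i/\rho^2\ge3$, and (a) applies.

(c) The function $H$ is nonincreasing. For $\rho<\rho_N$, parts (a) and (b) give
\[
H\bigl(\rho/(2A^2)\bigr)\ge H(\rho/2)+2(\log2)\log A>\log(AN). \qedhere
\]
\end{proof}

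\begin{lem}\label{coef}
Let $s>0$.
\begin{enumerate}
\item[(a)] The coefficients of $\kappa^{(L)}$ satisfy
\[
\sum_\ell c_\ell\min(1,\ell s)\le CL\sqrt s,\qquad\sum_{\ell\ge1/s}c_\ell\ge c\min(1,L\sqrt s).
\]
\item[(b)] The coefficients of $\kappa_1$ satisfy
\[
\sum_\ell c_\ell\min(1,\ell s)^2\le Cs^{3/2},\qquad\sum_{\ell\ge1/s}c_\ell\ge c\min(1,s^{3/2}).
\]
\end{enumerate}
\end{lem}

\begin{proof}
We have $\kappa_1'=\kappa_0$ and $\kappa_1''(t)=1/(\pi\sqrt{1-t^2})$. So the coefficients of $\kappa_1$ are $\asymp\ell^{-5/2}$ for even $\ell\ge2$ and vanish for odd $\ell\ge3$. This proves (b). It also shows that \eqref{ntk} has nonnegative coefficients.

For (a), we may assume $s\le1$. Put $\psi(s)=\sum_\ell c_\ell\min(1,\ell s)$, so that $\psi(s)\asymp1-\kappa^{(L)}(1-s)$. Take $t=1-s$ in \eqref{ntk} and put $s_i=1-\cos\vartheta_i$. Since $s_{i+1}=\int_{1-s_i}^1\kappa_0$,
\[
s_i(1-\vartheta_i/\pi)\le s_{i+1}\le s_i .
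\]
Hence $\vartheta_i\le\vartheta_0\le\pi\sqrt{s/2}$, and $1-\kappa^{(L)}(1-s)\le s+L\sqrt s$. This is the upper bound.

If $s\le L^{-2}$, the same inequalities give $s_i\ge s(1-1/\sqrt2)\ge s/4$ for $i\le L$, so $\vartheta_i\ge\sqrt{s/2}$. At least half of the terms in \eqref{ntk} have $k\le L/2$, and each of these is at most $e^{-cL\sqrt s}$. Thus $\psi(s)\ge cL\sqrt s$. For $0<\delta<1$ we get
\[
\sum_{\ell\ge1/s}c_\ell\ge\psi(\delta s)-\delta\psi(s)\ge(c\sqrt\delta-C\delta)L\sqrt s .
\]
A small universal $\delta$ proves the lower bound for $s\le L^{-2}$. Monotonicity in $s$ covers the remaining case.
\end{proof}

\end{document}
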